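# Optimal Regret Exponents for Batched KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-regularized reinforcement learning (RL) admits logarithmic regret when the policy is updated after every episode (Zhao et al., 2025). In post-training, fresh feedback is often collected in only a few rounds, and standard RL needs a number of rounds nearly linear in the horizon $H$. We show that KL regularization removes this barrier, and we determine exactly how the regret exponent depends on the number of rounds. Let the total reward be at most one and let $1/\eta$ be the weight of the KL penalty. With $T$ episodes and $K$ batches, the optimal exponent of $T$ in the regret is
$$\frac{m_\eta}{m_\eta+K-1},\qquad\text{where } m_\eta>1 \text{ solves }\quad m-\frac1m+2\ln m=\eta .$$
The upper bound holds under general function approximation, and the lower bound holds for tabular MDPs of polylogarithmic size. In particular, $O((1+\eta)\log T)$ batches give polylogarithmic regret, whatever the horizon and the dimension, and the linear dependence on $\eta$ is necessary. The main tool is a new interpolation inequality for regularized optimal values.

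## 1 Introduction

This paper concerns episodic Markov decision processes (MDPs) in which the learner maximizes reward minus $1/\eta$ times its KL divergence from a reference policy. This is the usual objective in reinforcement learning from human feedback (RLHF). Zhao et al. (2025) asked whether the penalty makes online RL more efficient without a coverage assumption. They showed that it reduces the regret from order $\sqrt T$ to a logarithm of $T$.

Their algorithm redeploys its policy after each episode. When feedback comes from annotators or users, deployments are often scarcer than episodes. Llama 2 was aligned in five rounds and Llama 3 in six (Touvron et al., 2023; Dubey et al., 2024), although a response may contain thousands of decisions. Standard theory gives no guarantee in this regime. Even in tabular MDPs, a polynomial-sample learner needs $\widetilde\Omega(H)$ rounds (Huang et al., 2022; Zhang et al., 2022). This leads to the following question.

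> *How many rounds of interaction does KL-regularized RL need, and what regret is possible with a given number of rounds?*

The answer depends on $\eta$ and not on the horizon or the dimension. Define
$$\varphi(m)=m-\frac1m+2\ln m\quad(m\ge1),\qquad m_\eta=\varphi^{-1}(\eta).\tag{1}$$
Since $\varphi(1)=0$ and $\varphi'(m)=(1+1/m)^2$, we have $1+\eta/4\le m_\eta\le1+\eta$, and $m_\eta/\eta\to1$ as $\eta\to\infty$. Our contributions are as follows.

- **A horizon-free and dimension-free number of batches.** We give a $K$-batch algorithm with regret $\widetilde O\big(K(1+\eta)^3H^2d\log N\cdot T^{(1+\eta)/(K+\eta)}\big)$, where $d$ is the eluder dimension and $N$ is a covering number. Thus $\lceil\eta\rceil+2$ batches give $\sqrt T$ regret, and $\lceil(1+\eta)\ln T\rceil$ batches give polylogarithmic regret.
- **The exact exponent.** For every $\eta$ and $K$, the same algorithm attains any exponent above $m_\eta/(m_\eta+K-1)$. No algorithm attains a smaller one, even if it chooses its batch lengths adaptively.
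- **An interpolation inequality.** If an optimistic reward is corrected on most trajectories of its own optimal policy, then its optimal value moves toward the true value by a definite factor (Lemma 4.5). The inequality has no dependence on the horizon or on the state and action spaces.

## 2 Related Work

**Table 1.** Regret and adaptivity. Here $d$ is summed over the $H$ steps, and logarithmic factors are omitted from the regret. The first two rows and the last row show only its dependence on $T$.

| Objective | Result | Batches or updates | Regret |
|---|---|---|---|
| Standard, tabular | Zhang et al. (2022) | $O(H+\log\log T)$ | $\sqrt T$ |
| Standard, general classes | Zhao, He and Gu (2024) | $\widetilde O(d)$ | $\sqrt T$ |
| KL, general classes | Zhao et al. (2025) | $T$ | $\eta H^2d\log N$ |
| KL, general classes | Theorem 4.1(a) | $\lceil(1+\eta)\ln T\rceil$ | $(1+\eta)^4H^2d\log N$ |
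| KL, upper and lower bound | Theorems 4.1(b) and 5.1 | $K$ | $T^{m_\eta/(m_\eta+K-1)+o(1)}$ |

**Theory of KL-regularized RL.** Fast rates were obtained for pure exploration by Tiapkin et al. (2023) and for online regret by Zhao et al. (2025). Later work treats multi-armed bandits (Ji et al., 2026), greedy sampling (Wang et al., 2026), misspecification (Hong et al., 2026), generative models (Liu, 2026a) and offline data (Hao et al., 2026; Liu, 2026b).

The closest results with few rounds concern contextual bandits. Xiong et al. (2024) use a number of rounds nearly linear in the feature dimension, and Zhao, Ye, Gu and Zhang (2024) use two rounds under a coverage assumption. We know of no earlier regret bound for KL-regularized MDPs with a horizon-free number of batches and no coverage assumption.

**RL with limited adaptivity.** Geometric batch schedules come from batched bandits (Perchet et al., 2016; Gao et al., 2019). In MDPs, the lower bounds of Huang et al. (2022) and Zhang et al. (2022) use combination locks, of which one batch opens only logarithmically many steps. Our lower bound starts from their argument. The new difficulty is that a KL-regularized agent has no reason to enter a long lock.

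**Techniques.** Our algorithm is a randomized, regularized form of R-max (Brafman and Tennenholtz, 2002), built on the least-squares iteration of Zhao et al. (2025). Lemma 4.5 is proved by the Bellman function method (Burkholder, 1984). It is related in spirit to reverse Hölder inequalities for martingales and weights (Kazamaki, 1994; Vasyunin, 2003).

**Notation.** $P^\pi$ and $\mathbb E^\pi$ refer to an episode played by $\pi$. We assume $T\ge3$, and all functions are assumed measurable.

## 3 Background

### 3.1 KL-Regularized RL in Batches

An episode starts at $s_1\sim d_0$ and lasts $H$ steps. The transitions $\mathbb P_h$ and the reward functions $r_h$ are unknown. We assume
$$0\le r_h\le\bar r_h\quad\text{for known numbers with}\quad\sum_{h=1}^H\bar r_h\le1.\tag{2}$$
This covers an outcome reward in $[0,1]$ and per-step rewards in $[0,1/H]$. Policies may depend on the history. Given a reference policy $\pi_{\rm ref}$, the objective is
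$$J(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H r_h(s_h,a_h)-\frac1\eta\sum_{h=1}^H\ln\frac{\pi_h(a_h\mid\text{history})}{\pi_{{\rm ref},h}(a_h\mid s_h)}\Big],\qquad J^*=\max_\pi J(\pi).$$

A **$K$-batch algorithm** divides $T$ episodes into at most $K$ batches. It chooses the length of each batch, and the policies of all its episodes, from the data of earlier batches. Its regret is $\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}(J^*-J(\pi_t))$.

### 3.2 Function Approximation

Let $\mathcal F_h$ be a class of functions $\mathcal S\times\mathcal A\to[0,2]$, and write $\mathcal T_hV=r_h+\mathbb P_hV$.

**Definition 3.1 (Uncertainty and eluder dimension).** For a state-action pair $z$ and a list $D$ of such pairs, let
$$U_h(z;D)^2=\sup_{f,f'\in\mathcal F_h}\frac{(f(z)-f'(z))^2}{1+\sum_{z'\in D}(f(z')-f'(z'))^2}.$$
Let $d_h=\sup_{z_{1:T}}\sum_{t\le T}\min\{1,U_h(z_t;z_{1:t-1})^2\}$ and $d=\max\{1,\sum_hd_h\}$.

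Let $\mathcal B_h$ be the class of functions $\min\{1,U_h(\cdot;D)^2\}$ with $|D|\le T$. Let $N$ be such that each $\mathcal F_h$ and each $\mathcal B_h$ contains a sup-norm $T^{-2}$-cover of size at most $N$.

**Assumption 3.2 (Closure).** $\mathcal T_hV\in\mathcal F_h$ whenever $0\le V\le1+\sum_{j>h}\bar r_j$.

This is the condition of Wang et al. (2020). It is stronger than the completeness assumption stated by Zhao et al. (2025), although their proof also applies completeness to value functions that include a bonus. Linear MDPs of dimension $d_{\rm lin}$ (Jin et al., 2020), and hence tabular MDPs, satisfy it with $d=\widetilde O(Hd_{\rm lin})$ and $\log N=\widetilde O(d_{\rm lin}^2)$.

### 3.3 General Payoffs

Adjoin to each step an independent coin $\xi_h$, uniform on $(0,1]$, which the policy sees after choosing $a_h$. An episode is then a path in a tree. *Decision nodes* choose $a_h$, and *chance nodes* draw $s_1$ or $(\xi_h,s_{h+1})$.

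A *payoff* $F$ is a bounded function of the path. Let $J_F$ be the objective with $F$ in place of the total reward $R=\sum_hr_h(s_h,a_h)$, and let $J_F^*$ be its maximum. The coins do not change the optimal value for $R$.

**Lemma 3.3 (Soft dynamic programming).** Define $V_F=F$ at leaves, $V_F=\mathbb E[V_F(\text{child})]$ at chance nodes, and $V_F=\eta^{-1}\ln\mathbb E_{\pi_{\rm ref}}e^{\eta V_F(\text{child})}$ at decision nodes. Let $\pi_F=\pi_{\rm ref}\,e^{\eta(V_F(\text{child})-V_F(\text{node}))}$. Then $J_F^*=V_F(\text{root})$, and every policy satisfies
$$J_F^*-J_F(\pi)=\eta^{-1}\mathrm{KL}(P^\pi\|P^{\pi_F}).$$

This standard identity follows by telescoping $V_F$ along the path. The increments have mean zero at chance nodes and equal $\eta^{-1}\ln(\pi_F/\pi_{\rm ref})$ at decision nodes.

## 4 Batched KL-Regularized RL

### 4.1 The Proposed Algorithm and Result

The algorithm converts uncertainty into a probability $w_h(s,a)$ of *release*. In planning, a released episode is credited with slightly more than the largest possible remaining reward. In execution, a released episode is finished by the reference policy.

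The parameters are $\kappa\in(0,1]$, $m>1$ and $C\ge1$. With $C_0$ the absolute constant of Lemma D.1, set
$$c_h=\kappa+\sum_{j\ge h}\bar r_j,\qquad\lambda=4(1+\eta)^2H^2\ln T,\qquad\iota=C_0\ln(NHT),\qquad\Gamma=10\lambda\iota d.$$

**Algorithm 1 (Batched KL-Rmax).** For $k=1,\dots,K$, stopping once $T$ episodes have been played:

1. Let $D_h$ be the step-$h$ data of all earlier batches. Set $w_h^k=\min\{1,\lambda\iota\,U_h(\cdot;D_h)^2\}$, except that $w_h^1\equiv1$.
2. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\hat f_h\in\arg\min_{f\in\mathcal F_h}\sum_{(s,a,r,s')\in D_h}\big(f(s,a)-r-\hat V_{h+1}(s')\big)^2,$$
$$\hat Q_h=(1-w_h^k)\min\{\hat f_h,c_h\}+w_h^kc_h,\qquad\hat V_h(s)=\eta^{-1}\ln\mathbb E_{a\sim\pi_{{\rm ref},h}(\cdot|s)}e^{\eta\hat Q_h(s,a)}.$$
3. Let $\pi^k$ draw $a_h$ with probability proportional to $\pi_{{\rm ref},h}e^{\eta\hat Q_h}$, up to and including the first step with $\xi_h\le w_h^k(s_h,a_h)$. After that step it follows $\pi_{\rm ref}$.
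4. Play $\pi^k$ for $n_k=\lceil C\,\Gamma\,T^{(m+k-1)/(m+K-1)}\rceil$ episodes.

The batch lengths are fixed in advance. Since $n_K\ge T$, all episodes are played within $K$ batches.

**Theorem 4.1.** Suppose that (2) and Assumption 3.2 hold, and let $K\ge1$.

(a) With $\kappa=1/\ln T$, $m=1+\eta(1+\kappa)$ and $C=1$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)=O\Big(K(1+\eta)^3H^2d\,\ln(NHT)\ln^2T\cdot T^{\frac{1+\eta}{K+\eta}}\Big),$$
with an absolute implied constant.

(b) For every $m>m_\eta$ there are $\kappa$, $C$ and $C'$, depending only on $\eta$ and $m$, such that Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le C'KH^2d\,\ln(NHT)\ln T\cdot T^{\frac{m}{m+K-1}}.$$

**Remark 4.2.** For $K=\lceil(1+\eta)\ln T\rceil$, the power of $T$ in part (a) is at most $e$. The regret then has the same polynomial dependence on $H$, $d$ and $\log N$ as the fully sequential bound of Zhao et al. (2025), with a higher power of $\eta$. In part (b), the constant $C'$ is not polynomial in $\eta$.

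Equal batch lengths give a guarantee for pure exploration.

**Corollary 4.3.** Under the same assumptions, $K$ batches with at most $T$ episodes in total suffice to output a policy with expected suboptimality
$$O\big((1+\eta)K\,\Gamma\;T^{-1+\exp(-K/(1+2\eta))}\big).$$
Hence $\lceil1+2\eta\rceil$ deployments give polynomial sample complexity, and $\lceil(1+2\eta)\ln\ln T\rceil$ deployments give the fast rate $\widetilde O(1/T)$.

### 4.2 Proof Outline of Theorem 4.1

**Review of Previous Analyses.** Low-switching analyses charge each update to a growth of information in some direction, which gives $\widetilde O(d)$ updates. Deployment-efficient analyses explore one layer at a time, which gives $H$ updates. Neither argument uses the regularizer.

**Our Analysis.** We measure progress by a single number, the excess of the optimistic optimal value over the true one.

**Part I: Optimistic Payoffs.** For release probabilities $w=(w_h)$, let $\sigma(w)$ be the first step with $\xi_h\le w_h(s_h,a_h)$, or $\infty$ if there is none. Define
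$$R^w=R+\mathbf 1\{\sigma(w)\le H\}\Big(\kappa+\sum_{h\ge\sigma(w)}\big(\bar r_h-r_h(s_h,a_h)\big)\Big).$$
If $w'\le w$, then $\sigma(w')\ge\sigma(w)$, and therefore
$$R\le R^{w'}\le R^w\le R+1+\kappa.\tag{3}$$
Write $\pi^w=\pi_{R^w}$ and $\Psi(w)=J^*_{R^w}-J^*$.

**Part II: From the Potential to Regret.** The policy $\pi^w$ depends on the unknown transitions. The next lemma shows that the fitted policy is an adequate substitute. Let $\mathcal E_k$ be the event that, in round $k$, $(\hat f_h-\mathcal T_h\hat V_{h+1})^2\le\iota\,U_h(\cdot;D_h)^2$ everywhere and for all $h$.

**Lemma 4.4.** On $\mathcal E_k$, with $w=w^k$:

(a) $P^{\pi^w}(E)\le3P^{\pi^k}(E)+1/T$ for every set $E$ of paths, and the same holds with the two policies exchanged.

(b) $J^*-J(\pi^k)\le10(\eta+1/\kappa)\Psi(w)+3/T$.

**Part III: Interpolation.** A batch reduces uncertainty only along the policy that collected it. The next optimistic policy may move to regions that the batch missed, and with stochastic transitions the likelihood ratio between the two policies has no horizon-free bound. The following lemma limits what such a move can gain.

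**Lemma 4.5 (Interpolation inequality).** Let $F\le F'\le F''\le F+\Delta$ be payoffs, with $\Delta>0$. The inequality
$$J^*_{F'}-J^*_F\;\le\;\big(J^*_{F''}-J^*_F\big)^{1-1/m}\,\Big(C\,\mathbb E^{\pi_{F''}}[F'-F]\Big)^{1/m}$$
holds in each of the following cases:

(a) $m=1+\eta\Delta$ and $C=1$;

(b) $\varphi(m)>\eta\Delta$, with a constant $C\ge1$ depending only on $m$ and $\eta\Delta$.

**Part IV: Regret Bound.** The eluder dimension bounds the optimism that remains on $\pi^k$ after $n_k$ episodes by $\Gamma/n_k$. Lemma 4.5 then gives
$$\mathbb E\Psi(w^{k+1})\le\big(\mathbb E\Psi(w^k)\big)^{1-1/m}(C\Gamma/n_k)^{1/m}.\tag{4}$$
The batch lengths are chosen so that this recursion gives the same regret bound for every batch. Appendix A contains the details, and Appendix C proves Lemma 4.5.

## 5 A Matching Lower Bound

### 5.1 The Result

**Theorem 5.1.** For all $\eta>0$, $K\ge1$ and $T\ge3$, there is a family of tabular MDPs with outcome rewards in $[0,1]$, a uniform reference policy, $|\mathcal A|=O(\ln T)$ and $|\mathcal S|,H=O((1+\eta)\ln^2T)$, with the following property. Every $K$-batch algorithm has, on some member of the family,
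$$\mathrm{Regret}(T)\ \ge\ c\,\frac{\min\{\eta,1/\eta\}}{K\ln T}\;T^{\frac{m_\eta}{m_\eta+K-1}},$$
where $c>0$ is an absolute constant.

Call $\gamma$ *attainable* if some $K$-batch algorithm has regret at most $C(\eta,K,\gamma)\,\mathrm{poly}(H,d,\log N)\,T^\gamma$ whenever (2) and Assumption 3.2 hold.

**Corollary 5.2.**

(a) The infimum of the attainable exponents is $m_\eta/(m_\eta+K-1)$.

(b) Let $\eta\ge1$ and $\Lambda=(1+\eta)\ln T$. Regret $\mathrm{poly}(\eta,H,d,\log N,\log T)$ is possible with $\lceil\Lambda/\ln\Lambda\rceil$ batches. For any fixed polynomial, $\Omega(\Lambda/\ln\Lambda)$ batches are necessary once $T$ exceeds a fixed power of $\Lambda$.

(c) Suppose that, for all $n$, some algorithm with $K$ deployments and $n$ episodes guarantees expected suboptimality $C(\eta)\,\mathrm{poly}(H,|\mathcal S|,|\mathcal A|)\,n^{-a}$ in tabular MDPs. Then $K\ge a\,m_\eta$.

**Remark 5.3.** Zhao et al. (2025) normalize by $Q^*\in[0,1]$, which is weaker than (2). The difference matters for batching. Under their normalization, Theorem 5.1 holds with $e^\eta$ in place of $m_\eta$, using per-step rewards and $|\mathcal S|,H=O(e^\eta\ln^2T)$. The proof is at the end of Appendix B.

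### 5.2 Proof Outline of Theorem 5.1

**Review of the Standard Lock.** Passing an ordinary lock of length $\ell$ costs a penalty of order $\ell/\eta$. The optimal policy abandons it when $\ell\gg\eta$, so it gives no bound that grows with $T$.

**Our Construction.** We use a chain with one hidden fatal action at each state. Every safe action wins the full reward at once with a small probability. This chance offsets the KL cost of continuing, so the value is the same all along the chain.

An uninformed policy leaves the chain about $m_\eta$ times faster than the optimal one. A batch with regret about $M$ can visit the unexplored part only about $M$ times. It therefore reduces the optimal policy's probability of reaching unexplored states by a factor of at most about $M^{1/m_\eta}$. After $K-1$ batches, each episode still costs about $M^{-(K-1)/m_\eta}$. Balancing $M$ against $TM^{-(K-1)/m_\eta}$ gives the exponent.

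## 6 Conclusion

KL regularization saves rounds of interaction as well as samples. The number of rounds is governed by $m_\eta$, which is of order $1+\eta$, and not by the horizon. The optimal regret exponent is now known for every number of rounds.

The polynomial prefactors are not claimed to be optimal. It remains open whether the exact exponent can be attained with a prefactor polynomial in $\eta$, and what the exact trade-off is for pure exploration.

## Appendix A: Proofs for the Upper Bound

We use the following observation here and in Appendix C. For payoffs $F\le F''$, let $x=\eta(V_{F''}-V_F)$ at each node. The definitions in Lemma 3.3 give
$$x=\mathbb E[x(\text{child})]\ \text{ at chance nodes},\qquad e^{-x}=\mathbb E_{\pi_{F''}}\big[e^{-x(\text{child})}\big]\ \text{ at decision nodes}.\tag{5}$$

### A.1 Proof of Lemma 4.4

Write $\sigma=\sigma(w)$, $q=P^{\pi^w}(\sigma\le H)$ and $\hat q=P^{\pi^k}(\sigma\le H)$.

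**The two policies.** After release, $R^w$ is fixed at $\sum_{h<\sigma}r_h+c_\sigma$, so $\pi^w$ follows $\pi_{\rm ref}$. Before release, $\pi^w$ is proportional to $\pi_{\rm ref}e^{\eta Q_h^w}$, where
$$Q_h^w=(1-w_h)\mathcal T_hV_{h+1}^w+w_hc_h,\qquad V_h^w=\eta^{-1}\ln\mathbb E_{\pi_{\rm ref}}e^{\eta Q_h^w},\qquad V^w_{H+1}=0.$$
The function $\hat Q_h$ satisfies the same recursion with the additional term
$$e_h=(1-w_h)\big(\min\{\hat f_h,c_h\}-\mathcal T_h\hat V_{h+1}\big).$$
Hence $\pi^k$ is the optimal policy for the payoff $R^w+X$, where $X=\sum_{h\le\min\{\sigma,H\}}e_h(s_h,a_h)$.

Where $w_h=1$ we have $e_h=0$. Elsewhere, $\mathcal T_h\hat V_{h+1}\le c_h$ and $\mathcal E_k$ give $e_h^2\le\iota U_h^2=w_h/\lambda$. By Cauchy–Schwarz, every policy $\pi$ satisfies
$$\mathbb E^\pi X^2\le\frac H\lambda\,\mathbb E^\pi\sum_{h\le\min\{\sigma,H\}}w_h(s_h,a_h)=\frac H\lambda P^\pi(\sigma\le H).\tag{6}$$
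The same bound applies to the remainder of an episode started at any unreleased pair $(s_h,a_h)$. Both $\hat Q_h$ and $Q_h^w$ are suprema over continuation policies, so $|\hat Q_h-Q_h^w|\le\sqrt{H/\lambda}$.

**Part (a).** At each decision node, the log-ratio of the two policies ranges over an interval of length at most $b=2\eta\sqrt{H/\lambda}$, and $Hb^2\le1/\ln T$. By Hoeffding's lemma, its conditional mean under the policy in the numerator is at most $b^2/8$. These means sum to at most $1/8$.

By the Azuma–Hoeffding inequality, the log-likelihood ratio of the path therefore exceeds $1$ with probability at most $\exp(-2(7/8)^2\ln T)\le1/T$. Outside this event the likelihood ratio is at most $e<3$. The argument applies with either policy in the numerator.

**Part (b).** Apply (5) with $F=R$ and $F''=R^w$. The process $1-e^{-x}$ is a supermartingale under $\pi^w$, and $R^w-R\ge\kappa$ on release. Thus
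$$\eta\Psi(w)\ge1-e^{-\eta\Psi(w)}\ge q(1-e^{-\eta\kappa})\ge q\,\frac{\eta\kappa}{1+\eta\kappa},$$
which gives $q\le(\eta+1/\kappa)\Psi(w)$.

Let $G=J^*_{R^w}-J_{R^w}(\pi^k)$. By Lemma 3.3 and the bound of squared Hellinger distance by KL divergence,
$$\int\big(\sqrt{dP^{\pi^k}}-\sqrt{dP^{\pi^w}}\big)^2\le\eta G.$$
The optimality of $\pi^k$ for $R^w+X$, Cauchy–Schwarz and (6) give
$$G\le\mathbb E^{\pi^k}X-\mathbb E^{\pi^w}X\le\sqrt{\eta G}\,\sqrt{2H(q+\hat q)/\lambda}.$$
So $G\le2\eta H(q+\hat q)/\lambda\le q+\hat q$.

Finally, $J^*\le J^*_{R^w}$ and $J(\pi^k)\ge J_{R^w}(\pi^k)-2\hat q$. Using part (a),
$$J^*-J(\pi^k)\le G+2\hat q\le q+3\hat q\le10q+3/T.\qquad\square$$

### A.2 Proof of Theorem 4.1

If $\Gamma\ge T$, the algorithm plays only $\pi^1=\pi_{\rm ref}$. Its regret is then at most $T\le\Gamma$, and both claims hold. So assume $\Gamma<T$. By Lemma D.1, each $\mathcal E_k$ fails with probability at most $1/T$.

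In part (a), take $m$ and $C$ as stated. In part (b), choose $\kappa\in(0,1]$ with $\eta(1+\kappa)<\varphi(m)$, and take $C$ from Lemma 4.5(b). In both cases Lemma 4.5 applies with $\Delta=1+\kappa$.

**The recursion.** Suppose batch $k$ is played in full, so $n_k\le T$. Uncertainty decreases when data are added, so $w^{k+1}\le w^k$. By (3) and Lemma 4.5,
$$\Psi(w^{k+1})\le\Psi(w^k)^{1-1/m}(C\epsilon_k)^{1/m},\qquad\epsilon_k=\mathbb E^{\pi^{w^k}}\big[R^{w^{k+1}}-R\big].\tag{7}$$
We always have $\epsilon_k\le2$. On $\mathcal E_k$, Lemma 4.4(a) and a union bound give
$$\epsilon_k\le2P^{\pi^{w^k}}\big(\sigma(w^{k+1})\le H\big)\le6\sum_h\mathbb E^{\pi^k}w_h^{k+1}(s_h,a_h)+\frac2T.$$

Condition on the earlier batches. The step-$h$ pairs $z_1,\dots,z_{n_k}$ of batch $k$ are i.i.d. Let $z$ be an independent copy. Monotonicity of $U_h$ gives
$$\mathbb E\min\{1,U_h(z;z_{1:n_k})^2\}\le\frac1{n_k}\sum_{t\le n_k}\mathbb E\min\{1,U_h(z_t;z_{1:t-1})^2\}\le\frac{d_h}{n_k}.$$
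Also $w_h^{k+1}(z)\le\lambda\iota\min\{1,U_h(z;z_{1:n_k})^2\}$. Therefore
$$\mathbb E\epsilon_k\le6\lambda\iota d/n_k+4/T\le\Gamma/n_k.$$
Taking expectations in (7) and applying Hölder's inequality proves (4).

**Summing the regret.** Let $\rho=T^{1/(m+K-1)}$, so that $C\Gamma\rho^{m+k-1}\le n_k\le2C\Gamma\rho^{m+k-1}$. Since $\Psi(w^1)\le2$, induction with (4) gives
$$\mathbb E\Psi(w^k)\le2\rho^{-(k-1)}$$
for every batch that is started.

Because $0\le\hat Q_h\le2$, the suboptimality of $\pi^k$ is at most $2H+1$ even when $\mathcal E_k$ fails. Lemma 4.4(b) now gives
$$\mathrm{Regret}(T)\le40\,KC\Gamma(\eta+1/\kappa)\,T^{m/(m+K-1)}+2H+4.$$
This proves (b). In (a) we have $\frac m{m+K-1}\le(1+\kappa)\frac{1+\eta}{K+\eta}$, so $T^{m/(m+K-1)}\le e\,T^{(1+\eta)/(K+\eta)}$. $\square$

### A.3 Proof of Corollary 4.3

If $T\le K\Gamma$, output $\pi_{\rm ref}$. Otherwise, run Algorithm 1 with $\kappa=1$ and all batch lengths equal to $n=\lfloor T/K\rfloor$, and output $\pi^{K+1}$.

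Recursion (4) holds with $m=1+2\eta$ and $C=1$. The numbers $a_k=n\,\mathbb E\Psi(w^k)/\Gamma$ satisfy $a_1\le T$ and $a_{k+1}\le a_k^{1-1/m}$. Hence $a_{K+1}\le T^{\exp(-K/m)}$. By Lemma 4.4(b), the expected suboptimality is at most $10(1+\eta)\Gamma a_{K+1}/n+(2H+4)/T$. $\square$

## Appendix B: Proofs for the Lower Bound

### B.1 The Instances

Put $m=m_\eta$, $A=\max\{4,\lceil\ln T\rceil\}$, $m'=m(1-2/A)$ and $H=\lceil Am\ln T\rceil+2$. Define $v$, $v^+$ and $\zeta$ by
$$v=2\ln m,\qquad e^v=\frac1A+\Big(1-\frac1A\Big)e^{v^+},\qquad v^+=\zeta\eta+(1-\zeta)v.\tag{8}$$
By (1), $\eta-v=m(1-m^{-2})>0$. Also
$$0<v^+-v=\ln\frac{A-m^{-2}}{A-1}\le\frac{1-m^{-2}}{A-1}.$$
Therefore $0<\zeta\le1/(m(A-1))$.

There are $A$ actions. The states are a chain $0,\dots,H-1$ and two absorbing states, *win* and *lose*. Episodes start at $0$.

Each chain state $i<H-1$ has one fatal action, which leads to *lose*. Every other action leads to *win* with probability $\zeta$ and to $i+1$ otherwise. The only reward is paid at step $H$. It is $1$ at *win*, $0$ at *lose*, and $v/\eta$ at the end of the chain. We draw the fatal actions independently and uniformly.

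By (8) and backward induction, $\eta V^*=v$ along the chain. At states $i<H-1$, $\eta Q^*$ equals $v^+$ for safe actions and $0$ for the fatal one. A uniform action and the optimal policy advance one state with respective probabilities
$$\mu=\Big(1-\frac1A\Big)(1-\zeta),\qquad\mu_*=\Big(1-\frac1{m^2A}\Big)(1-\zeta).$$

**Lemma B.1.**

(a) $1/2\le\mu\le1-1/A$ and $\mu_*\ge\mu^{1/m'}$.

(b) At a chain state $i<H-1$, let $\nu$ be an action distribution that does not depend on the fatal action there. The average of $\mathrm{KL}(\nu\|\pi^*(\cdot\mid i))$ over that action is at least $g=\min\{\eta,1\}^2/(36A)$.

*Proof.* (a) The bounds on $\mu$ follow from $A\ge4$ and $\zeta\le1/3$. Let
$$a=-\ln(1-1/A),\qquad b=-\ln\big(1-1/(m^2A)\big),\qquad c=-\ln(1-\zeta).$$
Then $a\ge1/A$, and $b\le a/m^2$ by convexity. Moreover
$$c\le\frac\zeta{1-\zeta}\le\frac1{m(A-2)}\le\frac a{m'}.$$
We need $m'(b+c)\le a+c$. This is immediate if $m'\le1$. Otherwise, $m'b+(m'-1)c\le a/m'+(1-1/m')a=a$.

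(b) The average equals $\mathrm{KL}(\nu\|\pi_{\rm ref})+f(v^+)$, where
$$f(y)=\ln\big(1/A+(1-1/A)e^y\big)-(1-1/A)y.$$
We have $f(0)=f'(0)=0$ and $f''(y)\ge\frac3{4A}e^{-y}$ for $y\ge0$. Thus
$$f(y)\ge\frac3{4A}(y-1+e^{-y})\ge\frac{\min\{y,1\}^2}{4A}.$$
Finally, $v^+\ge2\ln(1+\eta/4)\ge\min\{\eta,1\}/3$. $\square$

### B.2 Proof of Theorem 5.1

Let $\ell_k$ be the number of chain states visited before batch $k$. Thus $\ell_1=0$, and $\ell_k$ is the first unvisited state. Let $\mathcal G_k$ contain the earlier data, the plan for batch $k$, and the fatal actions of all visited states. The likelihood of the earlier data does not involve the other fatal actions, so they remain independent and uniform given $\mathcal G_k$.

**The cost of an episode.** Suppose $\ell_k<H-1$, and consider episode $t$ of batch $k$. Its probability $p_t$ of reaching $\ell_k$ is $\mathcal G_k$-measurable. The optimal policy reaches that state with probability $p^*=\mu_*^{\ell_k}$.

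Apply Lemma 3.3 and the chain rule for KL divergence. By data processing, the steps before $\ell_k$ contribute at least $(\sqrt{p_t}-\sqrt{p^*})^2$. By Lemma B.1(b), the step at $\ell_k$ contributes at least $gp_t$ on average. Since $g\le1$,
$$\eta\,\mathbb E[J^*-J(\pi_t)\mid\mathcal G_k]\ge g\big[(\sqrt{p_t}-\sqrt{p^*})^2+p_t\big]\ge g\max\{p_t,p^*/2\}\ge\frac g3(p_t+p^*).$$
The regret averaged over the family is therefore at least $\frac g{3\eta}\mathbb EZ$, where
$$Z=\sum_{k:\,\ell_k<H-1}\ \sum_{t\in\text{batch }k}\big(p_t+\mu_*^{\ell_k}\big).$$

**The progress of a batch.** Let $M=T^{m'/(m'+K-1)}$, and let $j\ge0$ be the largest integer with $\mu^j\ge1/M$. Lemma B.1(a) gives
$$\mu^j<\frac2M,\qquad(K-1)j\le(K-1)A\ln M<H-1,\qquad T\mu_*^{(K-1)j}\ge TM^{-(K-1)/m'}=M.\tag{9}$$

Call batch $k$ *cheap* if $\ell_k<H-1$ and $\sum_{t\in\text{batch }k}p_t\le M/(4K)$. No episode sees the other episodes of its batch. So, given $\mathcal G_k$, episode $t$ reaches state $\ell_k+j$ with probability at most $p_t\mu^j$. By (9), a cheap batch reaches that state with probability at most $1/(2K)$. Hence, with probability at least $1/2$, every cheap batch satisfies $\ell_{k+1}\le\ell_k+j$.

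On this event there are two cases.

- If every batch is cheap, then $\ell_k\le(K-1)j$ for all $k$, and (9) gives $Z\ge M$.
- Otherwise, the first batch that is not cheap has $\ell_k\le(K-1)j<H-1$. Its probabilities $p_t$ sum to more than $M/(4K)$, so $Z>M/(4K)$.

Thus $\mathbb EZ\ge M/(8K)$. Since $A\ge\ln T$, we have $M\ge e^{-2}T^{m/(m+K-1)}$. Some member of the family therefore has regret at least
$$\frac g{24e^2\eta K}\,T^{m/(m+K-1)}.\qquad\square$$

### B.3 Proofs of Corollary 5.2 and Remark 5.3

Use the tabular function class on the instances above. Then $H$, $d$ and $\log N$ are polynomial in $\Lambda=(1+\eta)\ln T$.

(a) Fix $\eta$ and $K$, let $T\to\infty$, and combine Theorems 4.1(b) and 5.1.

(b) For $K=\lceil\Lambda/\ln\Lambda\rceil$ we have $T^{(1+\eta)/(K+\eta)}\le\Lambda$, so Theorem 4.1(a) gives the upper bound. For the lower bound we may assume $K\le\Lambda$. Theorem 5.1 then forces $T^{m_\eta/(m_\eta+K-1)}\le\Lambda^b$, with $b$ depending only on the polynomial. For $T\ge\Lambda^{2b}$ this gives
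$$K-1\ge\frac{m_\eta\ln T}{2b\ln\Lambda}\ge\frac\Lambda{8b\ln\Lambda}.$$

(c) Explore for $n=\lceil T^{1/(1+a)}\rceil$ episodes, and play the output policy in one further batch. Any policy has suboptimality at most $1+H\ln A/\eta$ on these instances. For fixed $\eta$, the regret is thus $T^{1/(1+a)+o(1)}$. Theorem 5.1 with $K+1$ batches gives $1/(1+a)\ge m_\eta/(m_\eta+K)$, which is the claim.

For Remark 5.3, take $m=e^\eta$, $v^+=\eta$ and $\zeta=0$, and define $v$ by the middle equation of (8). Let each safe action pay $(v^+-v)/\eta$. Again $\eta V^*=v$ along the chain, and now $Q^*\in[0,1]$. Since $e^v\ge m'$, Bernoulli's inequality gives
$$\mu_*=1-e^{-v}/A\ge\mu^{e^{-v}}\ge\mu^{1/m'}.$$
Lemma B.1 therefore still holds, and Section B.2 applies unchanged. $\square$

## Appendix C: Proof of the Interpolation Inequality

Put $L=\eta\Delta$. At every node let
$$x=\eta(V_{F''}-V_F),\qquad y=\eta(V_{F''}-V_{F'}).$$
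The recursions in Lemma 3.3 are monotone and commute with adding constants. So $(x,y)$ lies in the triangle $0\le y\le x\le L$. This set is also convex in the coordinates $(z,z')=(e^{-x},e^{-y})$.

Suppose that $\psi$ is continuous on the triangle, convex in $(x,y)$, and convex in $(z,z')$. Suppose also that
$$\frac{(x-y)^m}{x^{m-1}}\le\psi(x,y)\le C(x-y),\tag{10}$$
where the left side is $0$ at the origin. Identity (5) holds for both $x$ and $y$. By Jensen's inequality, $\psi(x,y)$ is then a submartingale along the path under $\pi_{F''}$. Comparing the root with the leaves and using (10) gives
$$(J^*_{F'}-J^*_F)^m\le(J^*_{F''}-J^*_F)^{m-1}\,C\,\mathbb E^{\pi_{F''}}[F'-F].$$
This is the lemma, so it remains to construct $\psi$.

**Case (a).** Take $\psi=(x-y)^m/x^{m-1}=xt^m$, where $t=1-y/x$. It is continuous and satisfies (10) with $C=1$. In the interior of the triangle,
$$\psi_x=t^{m-1}\big(t+m(1-t)\big),\qquad\psi_y=-mt^{m-1}.$$
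The quadratic form of its Hessian at a vector $(a,b)$ is
$$\frac{m(m-1)}x\,t^{m-2}\big(b-(1-t)a\big)^2\ge0.$$
So $\psi$ is convex in $(x,y)$.

By the chain rule, convexity in $(z,z')$ is equivalent to $\nabla^2\psi+\mathrm{diag}(\psi_x,\psi_y)\succeq0$. Since $x\le L=m-1$, the quadratic form of this matrix, divided by $mt^{m-1}$, is at least
$$\frac{(b-(1-t)a)^2}t+(1-t)a^2-b^2=\frac{1-t}t\,(a-b)^2\ge0.$$
Both convexity properties extend to the boundary by continuity.

**Case (b).** Let $p=1/(m-1)$ and $x_0=m-1/m$. Note that $p+1=mp$ and $x_0=1/p+1/(p+1)$. Define $u$ on $[0,\varphi(m)]$ by
$$u(x)=x\quad(0\le x\le x_0),\qquad u(x_0+s)=me^{ps}-\frac1me^{(p+1)s}\quad(0\le s\le2\ln m).$$
The two pieces have the same value and derivative at $x_0$. On the second piece, $u''=mp^2e^{ps}(1-e^s)\le0$, and $u$ vanishes only at $s=2\ln m$. So $u$ is concave and positive on $(0,\varphi(m))$. Since $L<\varphi(m)$,
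$$\frac{u(L)}L\,x\le u(x)\le x\qquad(0\le x\le L),\qquad\text{with } u(L)>0.\tag{11}$$

Next let $\tilde u(z)=z^{p+1}u(-\ln z)$. Its second derivative has the sign of
$$u''-(2p+1)u'+p(p+1)u.$$
On the first piece this equals $p(p+1)(x-x_0)\le0$, and on the second it is zero. As $\tilde u$ is continuously differentiable, it is concave too.

The function $\Phi(a,b)=a^m/b^{m-1}$ is jointly convex for $a\ge0$ and $b>0$. It is nondecreasing in $a$ and nonincreasing in $b$. Define $\psi(0,0)=0$ and, elsewhere,
$$\psi=\Phi\big(e^{x-y}-1,\;u(x)\big)=\Phi\big(z'-z,\;\tilde u(z)\big).$$
The two expressions agree because $(p+1)(m-1)=m$. The first shows convexity in $(x,y)$, and the second shows convexity in $(z,z')$.

Finally, $x-y\le e^{x-y}-1\le e^L(x-y)$. Together with (11), this gives (10) with $C=e^{mL}(L/u(L))^{m-1}$, and hence also continuity at the origin. $\square$

## Appendix D: Auxiliary Lemma

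The following least-squares bound is standard (Wang et al., 2020; Zhao et al., 2025). We prove the version used above.

**Lemma D.1.** There is an absolute constant $C_0\ge1$ such that, if $\lambda\iota\le T$, all the events $\mathcal E_k$ hold simultaneously with probability at least $1-1/T$.

*Proof.* The event $\mathcal E_1$ always holds, since the data are empty and $\iota\ge1$. In later rounds, $\hat V_{h+1}$ is either zero or built from one element of $\mathcal F_{h+1}$ and one of $\mathcal B_{h+1}$. The construction is $1$-Lipschitz in the first and $2\lambda\iota$-Lipschitz in the second. So the class $\mathcal V_{h+1}$ of possible value functions contains a $3/T$-cover of size at most $N^2$.

Fix $h$, $f\in\mathcal F_h$ and $V\in\mathcal V_{h+1}$, and put $\delta=f-\mathcal T_hV$. For the $i$-th observed transition $(z_i,r_i,s_i')$ at step $h$, let
$$\varepsilon_i=r_i+V(s_i')-\mathcal T_hV(z_i).$$
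This noise is conditionally centered and lies in an interval of length $2$. Define
$$S_t(f,V)=\sum_{i\le t}\Big(2\delta(z_i)\varepsilon_i-\tfrac12\delta(z_i)^2\Big).$$
By Hoeffding's lemma, $\exp(S_t/4)$ is a supermartingale. Ville's inequality and a union bound give $S_t\le4\ln(N^3HT)$ for all $t$, all $h$ and all pairs in the covers, with probability at least $1-1/T$. Each summand is $O(1)$-Lipschitz in $(f,V)$, so the bound extends to all pairs at an additive cost $O(1)$.

Now take $f=\hat f_h$ and $V=\hat V_{h+1}$. By Assumption 3.2, $\mathcal T_hV$ is a competitor in the regression. Hence $\sum_i\delta(z_i)^2\le2\sum_i\delta(z_i)\varepsilon_i$, that is, $\sum_i\delta(z_i)^2\le2S_t$. For a large enough $C_0$ we get $1+\sum_i\delta(z_i)^2\le\iota$. Definition 3.1 then gives $\delta(z)^2\le\iota\,U_h(z;D_h)^2$ for every $z$. $\square$
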